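\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\card}{Card}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{Approximate equilibria in large pure Hotelling games\\ with a positive Lipschitz density: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pure Hotelling game, sellers choose locations on a network and every consumer buys from the nearest one. Fournier proved that on a finite connected metric graph, with a positive Lipschitz density of consumers, there is a multiplicative $\epsilon$-equilibrium in pure strategies once the number of sellers exceeds an explicit threshold of order $1/\epsilon$. We give a short, self-contained proof with a smaller threshold. The sellers are placed at explicit quantiles of the distribution, and all deviations are bounded by comparing the two halves of an interval. An example on the segment shows that the order $1/\epsilon$ cannot be improved in general.
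\end{abstract}

\section{Introduction}

\subsection{Pure Hotelling games on networks}

When prices are fixed, the competition described by \cite{hotelling} is a game of location alone: each player opens one shop and earns the mass of the consumers for whom it is the nearest. On a network with uniformly distributed consumers, this game has a pure Nash equilibrium when the players are numerous enough. With a non-uniform density this fails, already on a segment. \citet[Theorem 2]{fournier} showed that an approximate version survives. If the density is Lipschitz and bounded away from zero, and the number of players exceeds an explicit $N(\epsilon)$, then there is a profile in which nobody can multiply his payoff by more than $1+\epsilon$ by moving.

His proof, the only one we know of, replaces the density by a step function and builds an exact equilibrium of the resulting game, with a separate arrangement of players on each step. It then tunes a scale parameter so as to overshoot the required number of players, deletes the surplus players, and transfers the result back to the original density.

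We prove the theorem directly in the original game, using three observations.
\begin{itemize}
\item If positions on an edge are measured by the mass of consumers, one arrangement serves for the whole edge. All we need from the density is that the two halves of a short interval have nearly the same mass. This removes the step function, the auxiliary game and the transfer.
\item At a fixed scale, the number of players on an edge can be rounded either up or down. The scale can therefore be given by a formula, and no player has to be deleted.
\item If the deviating player is first taken off the network, the configuration he faces has three simple properties that bound all his deviations. No payoff has to be computed position by position.
\end{itemize}

Subsection \ref{subse:literature} discusses earlier work and what we borrow from it. Section \ref{se:model} defines the game and Section \ref{se:result} states the theorem. Section \ref{se:example} gives a counterexample concerning the size of the threshold, on which the proof does not rely. The proof is in Section \ref{se:proof}, and the Annex compares our threshold with Fournier's.

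\subsection{Literature}\label{subse:literature}

We begin with uniform consumers. \cite{eaton} treat the segment. Existence on a network with many players is due to \cite{palvolgyi} and to \cite{fs}, who completed his argument by introducing the deletion of surplus players. The shape of our profile comes from these two papers, and is also used by \cite{fournier}: there are $\deg(v)$ players at an inner vertex $v$, a pair near each leaf, and evenly spaced single players in between. Our number of players per edge is that of \cite{fs}, except that they always round up.

For non-uniform consumers, \cite{eaton} and \cite{fournier} give examples without exact equilibria, and Section \ref{se:example} is a quantitative form of \citet[Proposition 5]{fournier}. The use of quantiles is not new. \citet[Section 4]{fournier} considers moving an equilibrium of the uniform game to the corresponding quantiles, and points out that the result need not be an exact equilibrium. Our proof shows that a profile of this kind is nevertheless an approximate one. On the segment, in a model where players occupy distinct points, \cite{bp} place $n$ players at equally spaced quantiles and obtain an additive $\frac1{n+1}$-equilibrium for any bounded probability density. That error has the size of an average payoff, so it does not give a multiplicative guarantee close to $1$.

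Finally, \cite{op} study mixed equilibria on the segment, and \cite{frongillo} prove the existence of pure equilibria with many players when the consumers have finitely many favorite locations in total.

\section{The game $\mathcal{H}(n,G,f)$}\label{se:model}

\subsection{The network $G$}

Let $(V,E)$ be a finite connected graph with at least one edge, and give each edge $e$ a length $\lambda_e>0$. The network $G$ is obtained by viewing each edge as a segment of that length. It carries the shortest-path distance and the Lebesgue measure. A \emph{leaf} is a vertex of degree $1$, and the other vertices are \emph{inner}. We set $\deg(z)=2$ when $z\in G$ is not a vertex.

Consumers are distributed according to a measure $\mu$ with density $f$, and $\mu(A)$ is called the \emph{mass} of $A$. We write
\[
w_e=\mu(e),\qquad W=\sum_{e\in E}w_e,\qquad L=\sum_{e\in E}\lambda_e .
\]
An \emph{interval} is always contained in one edge. Its two \emph{halves} have equal length, but possibly different masses.

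\subsection{The normal form of the game}

In $\mathcal{H}(n,G,f)$, each player $i\in\{1,\dots,n\}$ chooses a location $x_i\in G$. Consumers go to the nearest occupied location, splitting equally in case of a tie. The players at a location share equally the mass that it attracts. We denote by $p_i(\bx)$ the share of player $i$ in the profile $\bx=(x_1,\dots,x_n)$, and by $(y,\bx_{-i})$ the profile in which he has moved to $y$.

Call a configuration of one or more players \emph{covering} if every inner vertex is occupied. The unoccupied part of $G$ then consists of intervals of two kinds. A \emph{gap} has both ends occupied. A \emph{dead end} runs from an unoccupied leaf, which it includes, to an occupied location. A \emph{piece} is a half of a gap or a whole dead end.

\begin{lemma}\label{le:pieces}
In a covering configuration, an occupied location $z$ attracts exactly the $\deg(z)$ pieces adjacent to it, up to a set of mass zero.
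\end{lemma}

\begin{proof}
A consumer can leave his gap or dead end only through an occupied end of it. So he shops at the nearer end of the gap, or at the only occupied end of the dead end.
\end{proof}

\section{Existence of $\epsilon$-equilibrium in $\mathcal{H}(n,G,f)$}\label{se:result}

\begin{definition}
A profile $\bx\in G^n$ is a \emph{multiplicative $\epsilon$-equilibrium} if
$p_i(y,\bx_{-i})\le(1+\epsilon)\,p_i(\bx)$ for every player $i$ and every $y\in G$.
\end{definition}

The hypotheses are Fournier's. We take the first in its weaker form \citep[Remark 3]{fournier}, which allows jumps at the vertices.

\medskip
\noindent\textbf{(C1)}: $f$ is $K$-Lipschitz along the interior of each edge.

\smallskip
\noindent\textbf{(C2)}: $0<m\le f\le M<\infty$ on $G$.

\begin{theorem}\label{thm:main}
Let $G$ be a network, let $f$ satisfy \textbf{(C1)} and \textbf{(C2)}, and let $\epsilon>0$. The game $\mathcal{H}(n,G,f)$ has a multiplicative $\epsilon$-equilibrium in pure strategies whenever
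\begin{equation}\label{eq:N0}
n\ \ge\ N_0(\epsilon):=3\card(E)+\max\left\{\frac{5W}{\min_e w_e},\ \frac{KW}{m^2\epsilon}\right\}.
\end{equation}
In particular, it has one whenever $n$ is at least Fournier's threshold
\begin{equation}\label{eq:N}
N(\epsilon):=5\card(E)+\left\lceil\frac{5L(M+\eta)}{m-\eta}\left(\frac{K}{2\eta}+\frac1{\min_e\lambda_e}\right)+\frac{3LK}{2\eta}\right\rceil,
\end{equation}
where $\eta=\frac{\epsilon m}{12+\epsilon}$ and $L$ is the total length of $G$.
\end{theorem}

\begin{remark}\label{re:L}
In \cite{fournier}, the letter $L$ denotes the total length in the derivation of (\ref{eq:N}), but the total mass in the statement of the theorem. Our proof also covers the second reading when $M\ge1$ (see the Annex). In general that reading is false (see the end of Section \ref{se:example}), so we follow the derivation.
\end{remark}

The proof is constructive and has three steps. Subsection \ref{subse:halves} fixes the unit of mass and compares the halves of an interval. Subsection \ref{subse:profile} describes the profile. Subsection \ref{subse:eq} checks that it is an $\epsilon$-equilibrium.

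\section{A counterexample}\label{se:example}

The following example shows that a threshold of order $1/\epsilon$ cannot be avoided in general.

\begin{proposition}\label{prop:lower}
Let $f(x)=1+x$ on $[0,1]$. If $n\ge3$ and $0<\epsilon\le\frac1{100n}$, then $\mathcal{H}(n,[0,1],f)$ has no multiplicative $\epsilon$-equilibrium in pure strategies.
\end{proposition}

\begin{proof}
Suppose that $x_1\le\dots\le x_n$ is one, with payoffs $p_1,\dots,p_n$. Every profile on a segment is covering. Let $P$ be the largest mass of a piece. A location attracts at most $2P$ and the total mass is $\frac32$, so $P\ge\frac3{4n}$.

Any player can capture an arbitrarily large fraction of a given piece, by moving into it next to the location that attracts it. Hence $p_i\ge P/(1+\epsilon)$ for all $i$, and no location holds three or more players. Let $S=\mu([0,x_2])$. Player $1$ can move just to the left of $x_2$ (unless $S=0$), so
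\[
S-p_1\le\epsilon p_1\le2\epsilon P .
\]

If $x_2=x_3$, then $x_1<x_2$, and $x_2$ attracts the mass $S-p_1$ from its left. This gives $p_2\le(\frac12+\epsilon)P<P/(1+\epsilon)$, which is impossible. Thus $g:=x_3-x_2>0$.

Let $B$ and $C$ be the masses of the left and right halves of $[x_2,x_3]$. Then $B\le g$, $C-B=g^2/4$ and $p_1+p_2=S+B$. Player $2$ can move just to the left of $x_3$, so $C-p_2\le\epsilon p_2\le2\epsilon P$. Therefore
\begin{gather*}
g\ \ge\ B=p_2-(S-p_1)\ \ge\ \frac{P}{1+\epsilon}-2\epsilon P\ \ge\ \frac P2,\\
\frac{g^2}4=C-B=(C-p_2)+(S-p_1)\ \le\ 4\epsilon P .
\end{gather*}
It follows that $\epsilon\ge\frac P{64}\ge\frac3{256n}>\frac1{100n}$, a contradiction.
\end{proof}

This also justifies the last claim of Remark \ref{re:L}. Take $f(x)=c(1+x)$, with $K=m=c$ and $M=2c$, and take $\epsilon=\frac1{700}$. If $L$ were the total mass $3c/2$, formula (\ref{eq:N}) would give $N(\epsilon)=6$ for small $c>0$. But multiplicative $\epsilon$-equilibria do not depend on $c$, and there is none with $7$ players.

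\section{Proof of Theorem \ref{thm:main}}\label{se:proof}

\subsection{The two halves of an interval}\label{subse:halves}

Fix $n\ge N_0(\epsilon)$. Multiplying $f$, $K$, $m$ and $M$ by the same positive constant changes neither $N_0(\epsilon)$ nor the multiplicative $\epsilon$-equilibria. We may therefore assume that
\[
W=2\bigl(n-3\card(E)\bigr).
\]
Condition (\ref{eq:N0}) then reads
\begin{equation}\label{eq:normal}
w_e\ge10\ \text{ for every edge $e$},\qquad\text{and}\qquad 2K\le\epsilon m^2 .
\end{equation}
Put $\alpha=\frac1{2+\epsilon}$ and $\beta=\frac{1+\epsilon}{2+\epsilon}$, so that $\alpha\le\frac12\le\beta=(1+\epsilon)\alpha$.

\begin{lemma}\label{le:halves}
If an interval $I$ has mass at most $4$, then each of its halves has mass between $\alpha\mu(I)$ and $\beta\mu(I)$.
\end{lemma}

\begin{proof}
Write $I=[s,s+2h]$ in the length coordinate. Since $f\ge m$, we have $h\le2/m$. For $s<t<s+h$, it follows that
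\[
|f(t+h)-f(t)|\le Kh\le 2K/m\le\epsilon m .
\]
So each of $f(t)$ and $f(t+h)$ is at most $1+\epsilon$ times the other. Integrating in $t$, the same holds for the masses of the two halves.
\end{proof}

\subsection{Description of the profile $\bx$}\label{subse:profile}

The numbers $3+w_e/2$ add up to the integer $n$. Round each of them up or down to an integer $n_e$, in such a way that the sum is still $n$. Since $w_e\ge10$,
\begin{equation}\label{eq:ne}
\frac{w_e}2+2\ \le\ n_e\ \le\ \frac{w_e}2+4\ \le\ w_e-1 .
\end{equation}

Orient the edge $e$, and label each of its points by the mass between the initial vertex and that point. The labels run from $0$ to $w_e$. Let $a=1$ if the initial vertex is a leaf and $a=0$ otherwise, and define $b$ in the same way for the final vertex. The edge $e$ contributes $n_e$ players to the profile $\bx$ (Figure \ref{fig:edge}):
\begin{itemize}
\item $1+a$ players at the label $a$, and $1+b$ players at the label $w_e-b$;
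\item the other $n_e-2-a-b\ge3$ players at equally spaced labels, the first being $a+2$ and the last $w_e-b-2$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw (0,0)--(12,0);
\foreach \p/\k in {0/1,2/1,3.5/1,7.5/1,9/1,11/2}{
  \fill (\p,0) circle (2pt);
  \node[above=4pt] at (\p,0) {$\k$};}
\draw (12,-0.12)--(12,0.12);
\node[above=4pt] at (5.5,0) {$\cdots$};
\node[below=4pt] at (0,0) {\small $0$};
\node[below=4pt] at (2,0) {\small $2$};
\node[below=4pt] at (3.5,0) {\small $2+\sigma_e$};
\node[below=4pt] at (9,0) {\small $w_e-3$};
\node[below=4pt] at (11,0) {\small $w_e-1$};
\node[below=6pt] at (12.1,0) {\small $w_e$};
\end{tikzpicture}
\caption{The players contributed by an edge from an inner vertex to a leaf. Numbers of players are above the line and labels are below.}\label{fig:edge}
\end{figure}

\begin{lemma}\label{le:profile}
The profile $\bx$ has $n$ players and the following properties.
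\begin{enumerate}
\item[(i)] The shared locations are the inner vertices and the occupied ends of the dead ends. Each shared location $z$ holds exactly $\deg(z)$ players. Every other player is alone in the interior of an edge, between two gaps.
\item[(ii)] Every dead end has mass $1$. Every gap has mass between $1$ and $2$, and exactly $2$ if it is adjacent to a shared location.
\end{enumerate}
\end{lemma}

\begin{proof}
An inner vertex receives one player from each incident end of an edge. Everything can then be read off the construction, except that the mass
\[
\sigma_e=\frac{w_e-4-a-b}{n_e-3-a-b}
\]
between consecutive single players of $e$ lies in $[1,2]$. The inequality $\sigma_e\ge1$ is equivalent to $n_e\le w_e-1$, and $\sigma_e\le2$ is equivalent to $n_e\ge\frac{w_e}2+1+\frac{a+b}2$. Both follow from (\ref{eq:ne}).
\end{proof}

\subsection{The profile $\bx$ is an $\epsilon$-equilibrium}\label{subse:eq}

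Fix a player $i$. Let $\gamma=2$ if he shares his location, and otherwise let $\gamma$ be the total mass of the two gaps adjacent to him. By Lemma \ref{le:profile}, $2\le\gamma\le4$.

\begin{proposition}\label{prop:eq}
We have $p_i(\bx)\ge\alpha\gamma$, and $p_i(y,\bx_{-i})\le\beta\gamma$ for every $y\in G$.
\end{proposition}

\begin{proof}
We compute payoffs with Lemma \ref{le:pieces} and estimate halves of gaps with Lemma \ref{le:halves}.

If player $i$ is alone, he attracts one half of each adjacent gap, hence at least $\alpha\gamma$. Otherwise he is one of $\deg(x_i)$ players who share $\deg(x_i)$ pieces. Each piece is a dead end of mass $1$ or a half of a gap of mass $2$, so he again gets at least $2\alpha=\alpha\gamma$.

Now take player $i$ off the network. If he was alone, his two gaps merge into one gap of mass $\gamma$. Otherwise the set of occupied locations does not change. In both cases the remaining configuration is covering, and it has three properties:
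\begin{itemize}
\item every gap has mass at most $\gamma$;
\item every dead end has mass $1\le\beta\gamma$;
\item every occupied location $z$ holds at least $\deg(z)-1$ players.
\end{itemize}
In particular, every piece has mass at most $\beta\gamma$. Put player $i$ back at $y$.

If $y$ is already occupied, then at least $\deg(y)$ players now share $\deg(y)$ pieces, so he gets at most $\beta\gamma$.

If $y$ lies in a gap $I$, he cuts $I$ into two intervals and attracts one half of each, so he gets at most $\beta\mu(I)\le\beta\gamma$.

If $y$ lies in a dead end, he attracts nobody outside it, so he gets at most $1\le\beta\gamma$.
\end{proof}

Since $\beta=(1+\epsilon)\alpha$, the profile $\bx$ is a multiplicative $\epsilon$-equilibrium. Together with the inequality $N(\epsilon)\ge N_0(\epsilon)$, checked in the Annex, this proves Theorem \ref{thm:main}.\qed

\begin{remark}
The profile $\bx$ does not depend on $\epsilon$. If $f$ is a positive constant on each edge, we can take $K=0$, and $\bx$ is then an exact equilibrium for every $n\ge3\card(E)+5W/\min_e w_e$. For $f=1$, this recovers the existence theorem of \citet[Theorem 3.1]{fs} together with its bound.
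\end{remark}

\section{Annex}

\begin{lemma}
Under \textbf{(C1)} and \textbf{(C2)}, we have $N(\epsilon)\ge N_0(\epsilon)$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
We have $0<\eta<m$ and $\eta\le\epsilon m/12$. Also $LM\ge W$ and $m\min_e\lambda_e\le\min_e w_e$. Hence
\[
N(\epsilon)-5\card(E)\ \ge\ \frac{5LM}{m}\left(\frac{6K}{\epsilon m}+\frac1{\min_e\lambda_e}\right)\ \ge\ \frac{30KW}{m^2\epsilon}+\frac{5W}{\min_e w_e}.\qedhere
\]
\end{proof}

The only property of $L$ used here is $LM\ge W$. It still holds if $L$ is replaced by $W$ and $M\ge1$, as claimed in Remark \ref{re:L}.

\begin{thebibliography}{8}

\bibitem[Bhaskar and Pyne(2024)]{bp}
U.~Bhaskar and S.~Pyne.
Nearly tight bounds on approximate equilibria in spatial competition on the line.
arXiv:2405.04696, 2024.

\bibitem[Eaton and Lipsey(1975)]{eaton}
B.~C. Eaton and R.~G. Lipsey.
The principle of minimum differentiation reconsidered: some new developments in the theory of spatial competition.
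\emph{Review of Economic Studies}, 42(1):27--49, 1975.

\bibitem[Fournier(2016)]{fournier}
G.~Fournier.
General distribution of consumers in pure Hotelling games.
arXiv:1602.04851, 2016. Later published in \emph{International Journal of Game Theory}. All numbering, comments and comparisons here refer to the arXiv version.

\bibitem[Fournier and Scarsini(2016)]{fs}
G.~Fournier and M.~Scarsini.
Location games on networks: existence and efficiency of equilibria.
arXiv:1601.07414, 2016. Published in \emph{Mathematics of Operations Research}, doi:10.1287/moor.2017.0921.

\bibitem[Frongillo et~al.(2026)]{frongillo}
R.~Frongillo, M.~Hsu, M.~Monroe, and A.~Thilagar.
Equilibria in large position-optimization games.
arXiv:2602.15225, 2026.

\bibitem[Hotelling(1929)]{hotelling}
H.~Hotelling.
Stability in competition.
\emph{The Economic Journal}, 39:41--57, 1929.

\bibitem[Osborne and Pitchik(1986)]{op}
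M.~J. Osborne and C.~Pitchik.
The nature of equilibrium in a location model.
\emph{International Economic Review}, 27(1):223--237, 1986.

\bibitem[P\'alv\"olgyi(2011)]{palvolgyi}
D.~P\'alv\"olgyi.
Hotelling on graphs.
Mimeo, 2011. Cited from the account given by Fournier and Scarsini.

\end{thebibliography}

\end{document}
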